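\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title[Wasserstein barycenter of free operators]{On the Wasserstein barycenter of freely independent operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

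\begin{abstract}
We prove a dimension-free inequality that converts Hilbert--Schmidt estimates into operator norm estimates. It applies to every unitarily equivariant, Hilbert--Schmidt Lipschitz function of independent Haar-conjugated normal contractions. The spectra enter only through the least proportion of eigenvalues lying near an eigenvalue. As a consequence, freely independent positive invertible operators in a tracial von Neumann algebra, with arbitrary distributions and condition numbers, have a Wasserstein mean in the $C^*$-algebra they generate. So do positive invertible polynomials in free normal operators. For such data the gradient flow and its cyclic and stochastic Euler schemes, started at a scalar, converge in operator norm. We also prove that the Bures--Wasserstein barycenter of independent unitarily invariant random matrices converges strongly to this mean, provided each input has no outliers and a limiting distribution compactly supported in $(0,\infty)$.
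\end{abstract}

\maketitle

\section{Introduction}

A least squares mean of positive definite matrices is defined by means of a trace, but its critical point equation makes sense in every unital $C^*$-algebra. For the Karcher mean this has led to a complete operator theory. Lawson and Lim \cite{LL} solved the Karcher equation on a Hilbert space, and Lawson \cite{La} showed that the solution exists in every unital $C^*$-algebra. Sturm's law of large numbers \cite{St}, whose deterministic counterpart is Holbrook's no-dice theorem \cite{Ho}, was carried over to operators by Lim and P\'alfia \cite{LP}. These results rest on contraction in the Thompson metric.

The Wasserstein mean $\Omega(\omega;\mathbb A)$ of positive definite matrices $\mathbb A=(A_1,\dots,A_m)$, with a positive probability vector $\omega=(w_1,\dots,w_m)$, is the covariance of the Wasserstein barycenter of the corresponding centered Gaussian measures \cite{AC,BJL}. It is the unique positive definite solution of
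\begin{equation}\label{E:W}
\sum_{j=1}^m w_j\,(A_j\# X^{-1})=I,
\end{equation}
where $\#$ is the geometric mean. Here the natural estimates hold in the Hilbert--Schmidt norm, and in that norm they do not depend on the dimension \cite{ACGS}.

Kim, Mer and P\'alfia \cite{KMP} set out to develop the operator theory of \eqref{E:W}: existence of the mean, convergence of the gradient flow, a no-dice theorem and a strong law, all in operator norm. Their central idea is to transfer Hilbert--Schmidt coercivity to the operator norm. They do this through an inclusion of spectra for maps $Y\mapsto\sum_jT_jYT_j$ with positive coefficients. Such a transfer needs a hypothesis. Magajna \cite[Proposition 3.1]{Ma} showed that any complex number can be an eigenvalue of a map of this form on $B(\mathcal H)$, although the map is positive on the Hilbert--Schmidt class. Example \ref{Ex:tree} confirms that the difficulty affects \eqref{E:W} itself. We therefore follow the program of \cite{KMP} without using its existence or convergence theorems.

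A similar obstacle occurs for random matrices. Voiculescu's theorem \cite{Vo} gives the limiting traces of polynomials in independent unitarily invariant matrices. Convergence of their operator norms as well, known as strong convergence, was proved by Haagerup and Thorbj\o rnsen \cite{HT} for Gaussian matrices and by Collins and Male \cite{CM} for Haar conjugates of strongly convergent families. These theorems cover explicit expressions, such as the harmonic mean of Wishart matrices \cite{LLL}. Implicitly defined objects have been treated when the defining equation is stable in operator norm \cite{GS,JNP}. For equivariant maps that are only Hilbert--Schmidt Lipschitz, concentration of measure bounds the operator norm by a multiple of the Lipschitz constant, after centering (see for instance \cite{Je}). It does not identify the limit.

Our main result, Theorem \ref{T:main}, shows that the transfer is valid under independence and unitary invariance, and that it is valid for nonlinear maps. Let $B_1,\dots,B_r$ be independent Haar conjugates of normal $N\times N$ contractions. Let $g$ be a Hermitian-valued equivariant map that is $L$-Lipschitz for the normalized Hilbert--Schmidt norm $\|\cdot\|_2$. Then, for every $\varepsilon>0$,
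\[
\E\|g(B_1,\dots,B_r)\|\le\varepsilon L+\frac{C}{\sqrt{\rho(\delta)}}\,\bigl(\E\|g(B_1,\dots,B_r)\|_2^2\bigr)^{1/2}.
\]
Here $\rho(\delta)$ is the least proportion of the eigenvalues of a $B_i$ lying within $\delta$ of one of them. The constants $\delta$ and $C$ depend on $\varepsilon$ alone. For $r=1$ this is an elementary fact about Lipschitz functions on the spectrum, and the theorem says that it survives for any number of matrices in general position. The limiting spectra may have atoms or gaps, or be Cantor sets.

The proof has three steps. An outlying eigenvalue of $g$ yields a spectral cut-off of $g$ whose energy is bounded relative to its size. Such a cut-off is close to a Gaussian polynomial of bounded degree. Finally, if $g$ is small in $\|\cdot\|_2$, a polynomial of bounded degree can detect $g$ only through one distinguished eigenvector of some $B_i$. This is impossible when that eigenvector can be exchanged, at small cost, with a fixed proportion of the others. The cut-offs are in the spirit of De Giorgi's method. Comparison of Haar and Gaussian degrees through a coupling is used in \cite{EKLM}. Bounds by flattenings of coefficient tensors go back to \cite{HP}, and the two kinds of terms in our bound mirror the Khintchine inequality of Ricard and Xu \cite{RX}. For related work on Lipschitz seminorms in free probability, see \cite{JL}.

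In Section 3 we let $N\to\infty$. We deduce that freely independent positive invertible operators, and more generally positive invertible polynomials in free normal operators, have a Wasserstein mean in the $C^*$-algebra they generate, and that the gradient flow converges to it in norm. Sections 4 and 5 give the no-dice theorem and the strong law for these operators, together with a free law of large numbers at the rate $n^{-1/2}$. Uniqueness is always meant within the ambient tracial von Neumann algebra. In Section 6 we prove strong convergence of the barycenters of independent unitarily invariant matrices without outliers. In particular, the eigenvalues of the barycenter of independent complex Wishart matrices, with aspect ratios in $(0,1)$, asymptotically fill one interval and have no outliers.

\section{Lipschitz functions of unitarily invariant matrices}

Let $\mathbb H_N$ be the space of Hermitian $N\times N$ matrices and $\tau$ the normalized trace. We write $\|X\|$ for the operator norm and $\|X\|_2=\tau(X^*X)^{1/2}$. For a tuple, $\|\bB\|_2^2=\sum_i\|B_i\|_2^2$, and for a random matrix, $|X|_2=(\E\|X\|_2^2)^{1/2}$. The word \emph{Lipschitz} refers to $\|\cdot\|_2$ in both the domain and the range. We often use the standard inequality $\|\chi(X)-\chi(Y)\|_2\le\|X-Y\|_2$, valid for $1$-Lipschitz $\chi:\mathbb R\to\mathbb R$ and self-adjoint $X,Y$ in any tracial von Neumann algebra.

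Fix complex diagonal $N\times N$ contractions $D_1,\dots,D_r$, and denote the diagonal entries of $D_i$ by $d_{(i,1)},\dots,d_{(i,N)}$. Put
\[
\rho(\delta)=\min_{i,j}\frac1N\,\bigl|\{j':|d_{(i,j')}-d_{(i,j)}|\le\delta\}\bigr|.
\]
Let $\mathcal O$ be the set of tuples $\bB=(U_iD_iU_i^*)_{i=1}^r$ with $\bU=(U_1,\dots,U_r)\in U(N)^r$. We give $\bU$ the Haar distribution. A map $g:\mathcal O\to\mathbb H_N$ is \emph{equivariant} if $g(V\bB V^*)=Vg(\bB)V^*$ for all $V\in U(N)$. We also write $g$ for the random matrix $g(\bB)$.

\begin{theorem}\label{T:main}
For every $\varepsilon>0$ there are $\delta>0$ and $C<\infty$, depending only on $\varepsilon$, with the following property. For all $N$, $r$ and $D_1,\dots,D_r$ as above, every equivariant $L$-Lipschitz map $g:\mathcal O\to\mathbb H_N$ satisfies
\[
\E\|g\|\le\varepsilon L+C\rho(\delta)^{-1/2}|g|_2 .
\]
\end{theorem}

The power of $\rho(\delta)$ cannot be improved: take $D_1$ to be a projection of rank one and $g(\bB)=B_1$.

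As a function of $\bU$, the map $g$ is $2L$-Lipschitz. For a Lipschitz function $f$ on $U(N)^r$ and $\bH\in\mathbb H_N^r$, let $\partial_{\bH}f(\bU)$ be the derivative at $s=0$ of $f(U_1e^{\mathrm isH_1},\dots,U_re^{\mathrm isH_r})$. For almost every $\bU$ it exists and is linear in $\bH$. Let $\bG$ be a centered Gaussian vector in $(\mathbb H_N^r,\|\cdot\|_2)$, independent of $\bU$, whose covariance is $N^{-2}$ times the identity. The \emph{energy} of $f$ is
\[
\mathcal E(f)=\E\|\partial_{\bG}f(\bU)\|_2^2 .
\]
The first nonzero eigenvalue of the Laplacian on $U(N)$, for the unnormalized Hilbert--Schmidt metric, is $N$. Hence scalar functions satisfy the Poincar\'e inequality $\Var f\le\mathcal E(f)$. From this and the concentration inequality on $U(N)^r$ \cite{MM} we obtain
\begin{equation}\label{E:conc}
\Var\|g\|\le\frac{4L^2}{N},\qquad
\Pr\bigl(\bigl|\|g\|-\E\|g\|\bigr|>t\bigr)\le2e^{-c_0Nt^2/L^2},
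\end{equation}
with an absolute constant $c_0>0$. The same bounds hold for $\tau(g)$.

For $\phi\in C^1(\mathbb R)$ let $\phi^{[1]}(x,y)=(\phi(x)-\phi(y))/(x-y)$, with $\phi^{[1]}(x,x)=\phi'(x)$.

\begin{lemma}\label{L:energy}
Let $g:\mathcal O\to\mathbb H_N$ be $1$-Lipschitz, let $\nu$ be its empirical eigenvalue distribution, and let $\phi\in C^1(\mathbb R)$ be real. Then
\[
\mathcal E(\phi(g))\le4\,\E\iint\phi^{[1]}(x,y)^2\,d\nu(x)\,d\nu(y),\qquad
\Var\tau(\phi(g))\le\frac4{N^2}\,\E\int(\phi')^2\,d\nu .
\]
\end{lemma}

\begin{proof}
Fix a point of differentiability. The matrix $Y=\partial_{\bG}g$ is the image of $\bG$ under a real linear map of norm at most $2$. Therefore
\[
\E_{\bG}|\tau(YE)|^2\le4N^{-2}\|E\|_2^2
\]
for Hermitian $E$, and then for all $E$ by taking real and imaginary parts. The choice $E=\phi'(g)$ and the Poincar\'e inequality give the second claim.

Choosing $E$ of rank one shows that each entry of $Y$ in an eigenbasis of $g$ satisfies $\E_{\bG}|Y_{pq}|^2\le4/N$. In that basis, the Daleckii--Krein formula \cite[Section V.3]{Bh} says that $\partial_{\bG}\phi(g)$ has entries $\phi^{[1]}(\lambda_p,\lambda_q)Y_{pq}$. Summing their squares gives the first claim.
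\end{proof}

The next lemma applies even if there is only one outlying eigenvalue.

\begin{lemma}\label{L:cutoff}
Let $g:\mathcal O\to\mathbb H_N$ be $1$-Lipschitz, let $0<\varepsilon\le1$, and suppose that $\Pr(\lambda_{\max}(g)>3\varepsilon)\ge1/4$. Then there is a $C^1$ function $\phi:\mathbb R\to[0,1]$, vanishing on $(-\infty,\varepsilon]$, such that $f=\phi(g)$ satisfies
\[
|f|_2>0,\qquad\mathcal E(f)\le C_0\,\varepsilon^{-4}|f|_2^2,
\]
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
In this proof $\lesssim$ hides absolute constants. For $j\in\mathbb Z$ put
\[
t_j=2^{-j}\varepsilon,\qquad v_j=\nu\bigl((3\varepsilon-t_j,\infty)\bigr).
\]
Since $1/(4N)\le\E v_j\le1$ for all $j$, there is a least integer $n$ with $\E v_n\ge8^{-n}$, and $n\ge0$. By minimality,
\begin{equation}\label{E:stop}
\E v_{j-1}<8^{1-j}\quad(j\le n),\qquad\text{and hence}\qquad8^n\le32N .
\end{equation}
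Choose $\phi_j\in C^1(\mathbb R)$ equal to $0$ on $(-\infty,3\varepsilon-t_{j-1}]$ and to $1$ on $[3\varepsilon-t_j,\infty)$, with $0\le\phi_j'\le2/t_j$. Then $v_j\le\tau(\phi_j(g))\le v_{j-1}$. For $j\le n$, Lemma \ref{L:energy} and \eqref{E:stop} give
\begin{equation}\label{E:second}
\E v_j^2\le64^{1-j}+\frac{16\cdot8^{1-j}}{N^2t_j^2}\lesssim\varepsilon^{-2}64^{-j},
\end{equation}
where we used $32^j\le64^n\le(32N)^2$.

Take $\phi=\phi_n$. It vanishes on $(-\infty,\varepsilon]$ because $t_{n-1}\le2\varepsilon$. Moreover $|f|_2^2\ge\E v_n\ge8^{-n}$.

Let $x\ge y$ and $\phi^{[1]}(x,y)\ne0$. Then $x>3\varepsilon-t_{n-1}$. If $y>3\varepsilon-t_{n-2}$, we use $\phi^{[1]}(x,y)\le2/t_n=8/t_{n-2}$. Otherwise $3\varepsilon-t_j<y\le3\varepsilon-t_{j+1}$ for some $j\le n-3$. In that case $x-y\ge t_j/4$, so $\phi^{[1]}(x,y)\le4/t_j$. Consequently
\[
\iint(\phi^{[1]})^2\,d\nu\,d\nu\le128\,v_{n-1}\sum_{j\le n-2}t_j^{-2}v_j .
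\]
Apply Lemma \ref{L:energy} and the Cauchy--Schwarz inequality, using \eqref{E:second} and, for the terms with $j<0$, the bound $v_j\le1$. This gives
\[
\mathcal E(f)\lesssim\varepsilon^{-1}8^{-n}\cdot\varepsilon^{-2}\Bigl(\sum_{j<0}4^j+\varepsilon^{-1}\sum_{j\ge0}2^{-j}\Bigr)\lesssim\varepsilon^{-4}8^{-n}.\qedhere
\]
\end{proof}

From now on we realize $U_i$ as the unitary polar factor of $Z_i$, where $Z_1,\dots,Z_r$ are $N\times N$ matrices with independent standard complex Gaussian entries. Let $\Pi_k$ be the orthogonal projection onto the polynomials of degree at most $k$ in these entries and their conjugates. It acts entrywise on random matrices. We refer to \cite{Ja} for the Wiener chaos expansion and Wick products.

\begin{lemma}\label{L:Gauss}
There is a sequence $\theta_k\to0$, independent of $N$ and $r$, such that
\[
|f-\Pi_kf|_2^2\le\theta_k\,\mathcal E(f)
\]
for every Lipschitz map $f:\mathcal O\to\mathbb H_N$.
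\end{lemma}

\begin{proof}
We may assume $N\ge2$. Put $t=1/k$ and $Z_i'=e^{-t}Z_i+\sqrt{1-e^{-2t}}\,Z_i''$, where the $Z_i''$ form an independent copy of the $Z_i$. Let $U_i'$ be the polar factor of $Z_i'$. If $f_l$ is the component of $f$ in the $l$th chaos, then
\begin{equation}\label{E:noise}
|f(\bU)-f(\bU')|_2^2=2\sum_l(1-e^{-lt})|f_l|_2^2\ge|f-\Pi_kf|_2^2 .
\end{equation}

The law of $(Z_i,Z_i')$ is invariant under multiplication of both matrices by one unitary, on either side. Left invariance shows that $W_i=U_i^*U_i'$ is independent of $U_i$. Right invariance shows that the law of $W_i$ is invariant under conjugation. Let $H_i$ be the traceless part of $\arg W_i$, with the argument taken in $(-\pi,\pi]$. Then $\|H_i\|_2\le\frac\pi2\|U_i-U_i'\|_2$.

The $H_i$ are independent, identically distributed and centered. The adjoint representation on traceless Hermitian matrices is irreducible, so on that space the covariance of $H_i$ is $|H_1|_2^2/(N^2-1)$ times the identity. Thus the covariance of $\bH$ is at most $2|H_1|_2^2$ times that of $\bG$. Multiplying $U_i$ by a scalar does not change $f$, so $f(\bU')=f(\bU e^{\mathrm i\bH})$. By invariance of Haar measure,
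\[
|f(\bU)-f(\bU')|_2^2\le\int_0^1\E\|\partial_{\bH}f(\bU e^{\mathrm is\bH})\|_2^2\,ds
=\E\|\partial_{\bH}f(\bU)\|_2^2\le2|H_1|_2^2\,\mathcal E(f).
\]

In view of \eqref{E:noise}, it remains to show that $|U_1-U_1'|_2\to0$ as $t\to0$, uniformly in $N$. Let $Y=Z_1/\sqrt N$, and let $\eta(s)$ be the supremum over $N$ of the expected proportion of singular values of $Y$ in $[0,s]$. Then $\eta(s)\to0$ as $s\to0$. This follows from the quarter-circle law \cite{BS} for large $N$, and from almost sure invertibility for each fixed $N$. The map $Y\mapsto U_1\min((Y^*Y)^{1/2},s)$ is the nearest point projection onto the convex set $\{\|Y\|\le s\}$, so it is $1$-Lipschitz. After division by $s$, it differs from $U_1$ by at most $\eta(s)^{1/2}$ in $|\cdot|_2$. Hence
\[
|U_1-U_1'|_2\le2\eta(s)^{1/2}+\sqrt{2t}/s ,
\]
and we take $s=t^{1/4}$.
\end{proof}

Equivariance is used only in the following lemma.

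\begin{lemma}\label{L:compress}
For each $k\ge1$ there is a constant $C_k$, depending only on $k$, with the following property. Let $N\ge2(k+1)!$, let $\delta>0$, and let $g:\mathcal O\to\mathbb H_N$ be equivariant and $1$-Lipschitz. Then every $\mathbb C^N$-valued polynomial $\xi$ of degree at most $k$ in the Gaussian entries and their conjugates satisfies
\[
|\E\langle g\xi,\xi\rangle|\le C_k\bigl(\delta+\rho(\delta)^{-1/2}|g|_2\bigr)\,\E\|\xi\|^2 .
\]
\end{lemma}

\begin{proof}
Place the $Z_i$ side by side to form a matrix $Z=(z_{pa})$, whose columns are indexed by the pairs $a=(i,j)$. Then $g(VZ)=Vg(Z)V^*$ for unitary $V$. Also $g$ does not change when a column of $Z$ is multiplied by a scalar of modulus one.

\emph{Step 1: the chaos expansion.} By the second invariance, the expansion has the form
\[
g_{pq}=\sum_{l\ge0}\ \sum_{\mathbf p,\mathbf q,\mathbf a,\mathbf b}T_l(p,q,\mathbf p,\mathbf q;\mathbf a,\mathbf b)\;
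{:}z_{p_1a_1}\cdots z_{p_la_l}\,\bar z_{q_1b_1}\cdots\bar z_{q_lb_l}{:}\,,
\]
and $T_l$ vanishes unless $\mathbf b$ is a rearrangement of $\mathbf a$. We call the pairs $(p_j,a_j)$ and $(q_j,b_j)$ \emph{legs} of the first and second kind. We take $T_l$ symmetric in the legs of each kind, which determines it uniquely. By orthogonality, $\|T_l\|_{\ell^2}^2\le N|g|_2^2$. Only the terms with $l\le k$ contribute to $\E\langle g\xi,\xi\rangle$, so fix such an $l$.

Let $\sigma$ run over the $(l+1)!$ matchings of the slots $p,q_1,\dots,q_l$ with the slots $q,p_1,\dots,p_l$. Let $E_\sigma$ be the corresponding product of Kronecker deltas. By the first invariance and the first fundamental theorem of invariant theory \cite{GW},
\[
T_l=N^{-l/2}\sum_\sigma E_\sigma(p,q,\mathbf p,\mathbf q)\,K_\sigma(\mathbf a,\mathbf b).
\]
The Gram matrix of the $E_\sigma$ has diagonal entries $N^{l+1}$ and off-diagonal entries in $[0,N^l]$. It is therefore at least $N^{l+1}/2$ times the identity. So $K_\sigma$ depends linearly on $g$, vanishes unless $\mathbf b$ is a rearrangement of $\mathbf a$, and satisfies
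\begin{equation}\label{E:kernel}
\|K_\sigma\|_{\ell^2}\le\sqrt2\,|g|_2 .
\end{equation}

\emph{Step 2: no column is distinguished.} Fix $\sigma$. Let $s(a)$ be the $\ell^2$ norm of the restriction of $K_\sigma$ to those $(\mathbf a,\mathbf b)$ for which $a$ occurs in $\mathbf a$. By \eqref{E:kernel},
\[
\sum_as(a)^2\le2l\,|g|_2^2 .
\]
Let $a,a'$ be two columns of the same $Z_i$, and let $g'$ be obtained from $g$ by exchanging these columns. This exchanges two columns of $U_i$, so it moves $B_i$ by $\sqrt{2/N}\,|d_a-d_{a'}|$ in $\|\cdot\|_2$. The function $g'$ has both invariances, and its kernel is $K_\sigma$ with the labels $a,a'$ exchanged. Applying \eqref{E:kernel} to $g-g'$ gives
\[
|s(a)-s(a')|\le2N^{-1/2}|d_a-d_{a'}| .
\]
At least $\rho(\delta)N$ of these columns $a'$ satisfy $|d_a-d_{a'}|\le\delta$. Choosing among them one with the smallest $s(a')$, we find
\begin{equation}\label{E:column}
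\sqrt N\,\max_as(a)\le2\delta+\sqrt{2l}\,\rho(\delta)^{-1/2}|g|_2 .
\end{equation}

\emph{Step 3: flattenings.} For a set $S$ of legs, regard $T_l$ as a matrix $T_l^S$. Its rows are indexed by $p$ and the legs in $S$, and its columns by $q$ and the other legs. Then
\[
T_l^S=N^{-l/2}\sum_\sigma E_\sigma^S\otimes K_\sigma^S .
\]
If $e$ pairs of $\sigma$ join the row side to the column side, then $\|E_\sigma^S\|=N^{(l+1-e)/2}$. Indeed, each such pair contributes an identity matrix, and each other pair a vector of length $\sqrt N$. When $e\ge1$, the term $\sigma$ therefore has norm at most $\|K_\sigma\|_{\ell^2}$.

Suppose $e=0$. Since $p$ is on the row side, $S$ has one more leg of the first kind than of the second. Let $\mathbf 1_a$ be the indicator of the column $a$. Give a row of $K_\sigma^S$ the label $\sum\mathbf 1_{a_j}-\sum\mathbf 1_{b_j}$, summed over the legs in $S$. Give a column the label $\sum\mathbf 1_{b_j}-\sum\mathbf 1_{a_j}$, summed over the other legs. An entry vanishes unless its two labels agree, so $K_\sigma^S$ is block diagonal. The values of a label sum to $1$, so it is positive at some $a$. This $a$ occurs in $\mathbf a$ for every entry of that block. Hence $\|K_\sigma^S\|\le\max_as(a)$, and the term $\sigma$ has norm at most $\sqrt N\max_as(a)$.

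By \eqref{E:kernel} and \eqref{E:column}, we conclude that for all $S$,
\begin{equation}\label{E:flat}
\|T_l^S\|\le(k+1)!\,\bigl(2\delta+\sqrt{2k}\,\rho(\delta)^{-1/2}|g|_2\bigr).
\end{equation}

\emph{Step 4: integration by parts.} The expectation of a Wick monomial times a polynomial $F$ is the expectation of a derivative of $F$. Each factor $z_{pa}$ is replaced by $\partial/\partial\bar z_{pa}$, and each $\bar z_{qb}$ by $\partial/\partial z_{qb}$. Take $F=\bar\xi_p\xi_q$ and use the Leibniz rule. This gives
\[
|\E\langle g\xi,\xi\rangle|\le\sum_{l\le k}\sum_S\|T_l^S\|\;\E\bigl[\|\partial^S\bar\xi\|_{\ell^2}\,\|\partial^{S^c}\xi\|_{\ell^2}\bigr],
\]
where $\partial^S$ is the array of derivatives associated with the legs in $S$. For a polynomial of degree at most $k$, the squared $L^2$ norms of its first derivatives add up to at most $k$ times its own squared $L^2$ norm. The last expectation is thus at most $k^l\,\E\|\xi\|^2$. There are $4^l$ sets $S$, and \eqref{E:flat} completes the proof.
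\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
We may assume $\varepsilon<1/3$, and it suffices to prove the inequality with $4\varepsilon$ in place of $\varepsilon$. Choose $k$ with $2(\theta_kC_0\varepsilon^{-4})^{1/2}\le\varepsilon/2$, and put
\[
\delta=\frac{\varepsilon}{4C_k},\qquad N_0=\max\{2(k+1)!,\,8\varepsilon^{-2}\}.
\]
For $N<N_0$ the claim follows from $\|g\|\le\sqrt N\|g\|_2$. So let $N\ge N_0$.

Assume first that $g$ is $1$-Lipschitz and $\rho(\delta)^{-1/2}|g|_2\le\delta/2$. The truncation $\tilde g=\max(-1,\min(g,1))$ is equivariant and has the same two properties. Suppose that $\Pr(\lambda_{\max}(g)>3\varepsilon)\ge1/4$. The same then holds for $\tilde g$. Let $f=\phi(\tilde g)$ be given by Lemma \ref{L:cutoff}, and put $Q=\Pi_kf$. Lemma \ref{L:Gauss} gives $2|f-Q|_2\le\frac\varepsilon2|f|_2$. Applying Lemma \ref{L:compress} to the columns of $Q$, we get
\[
\varepsilon|f|_2^2\le\E\tau(f\tilde gf)\le\E\tau(Q^*\tilde gQ)+2|f-Q|_2|f|_2
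\le\Bigl(\frac{3\varepsilon}8+\frac\varepsilon2\Bigr)|f|_2^2 .
\]
This is a contradiction. The same argument applies to $-g$, so $\Pr(\|g\|>3\varepsilon)<1/2$. By \eqref{E:conc} and Chebyshev's inequality, $\E\|g\|\le3\varepsilon+\sqrt{8/N}\le4\varepsilon$.

For a general $g\neq0$, apply this to $g/L'$ with $L'=L+2\delta^{-1}\rho(\delta)^{-1/2}|g|_2$.
\end{proof}

\section{The Wasserstein mean of freely independent operators}

Let $\M$ be a von Neumann algebra with a faithful normal tracial state $\tau$, and put $\|X\|_2=\tau(X^*X)^{1/2}$. Let $\bx=(x_1,\dots,x_r)$ be normal elements of $\M$ that are freely independent, meaning that the unital $*$-algebras they generate are free. After rescaling we assume $\|x_i\|<1$. The distribution $\nu_i$ of $x_i$ has support $\sigma(x_i)$. By compactness,
\[
\rho_{\bx}(\delta):=\min_i\inf_{z\in\sigma(x_i)}\nu_i\{z':|z'-z|\le\delta\}>0\qquad(\delta>0).
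\]
With $\delta$ and $C$ from Theorem \ref{T:main}, put $C_{\bx}(\varepsilon)=C\rho_{\bx}(\delta/2)^{-1/2}$.

Let $\mathcal F$ be the universal unital $C^*$-algebra generated by $r$ normal contractions. An element $F\in\mathcal F$ can be evaluated at any $r$ normal contractions. Let $\Lip(F)\in[0,\infty]$ be the supremum over $N$ of its Lipschitz constants on tuples of normal $N\times N$ contractions. It is finite for every $*$-polynomial.

\begin{definition}
We denote by $\mathcal K_L$ the $\|\cdot\|_2$-closure in $\M$ of the convex set
\[
\{F(\bx):F=F^*\in\mathcal F,\ \Lip(F)\le L\}.
\]
\end{definition}

\begin{definition}\label{D:model}
A \emph{model} of $\bx$ is a sequence $\bB^N=(B_1^N,\dots,B_r^N)$ of tuples of independent, unitarily invariant, normal random $N\times N$ matrices with the following properties. Almost surely, for each $i$, the empirical eigenvalue distribution of $B_i^N$ converges weakly to $\nu_i$, and
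\[
\max\{\dist(z,\sigma(x_i)):z\in\sigma(B_i^N)\}\longrightarrow0 .
\]
\end{definition}

Models consisting of contractions always exist: conjugate suitable diagonal matrices by independent Haar unitaries. We write $\E_N$ for the conditional expectation given the eigenvalues of the $B_i^N$.

\begin{lemma}\label{L:model}
Let $\bB^N$ be a model of $\bx$ consisting of contractions.
\begin{itemize}
\item[(i)] Almost surely, $\tau(F(\bB^N))$ and $\E_N\tau(F(\bB^N))$ tend to $\tau(F(\bx))$ for all $F\in\mathcal F$. In particular $\|F(\bx)\|\le\liminf_N\|F(\bB^N)\|$.
\item[(ii)] Let $g_N$ be equivariant $L$-Lipschitz maps from the $r$-tuples of normal $N\times N$ contractions to $\mathbb H_N$, and let $\varepsilon>0$. Then almost surely
\[
\limsup_N\|g_N(\bB^N)\|\le\varepsilon L+C_{\bx}(\varepsilon)\limsup_N\bigl(\E_N\|g_N(\bB^N)\|_2^2\bigr)^{1/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Given the eigenvalues, we are in the setting of Section 2. For polynomials, (i) follows from Voiculescu's asymptotic freeness theorem \cite{Vo}, the bound \eqref{E:conc} for traces, and the Borel--Cantelli lemma. It extends to $\mathcal F$ by density. The statement on norms holds because $\tau$ is faithful.

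Let $\rho_N$ be the function $\rho$ associated with $\bB^N$. Any sequence of eigenvalues $z_N\in\sigma(B_i^N)$ has a subsequence converging to some $z\in\sigma(x_i)$. Along it, the $\delta$-disc about $z_N$ eventually contains the open $(3\delta/4)$-disc about $z$. Weak convergence therefore gives $\liminf_N\rho_N(\delta)\ge\rho_{\bx}(\delta/2)$. Now (ii) follows from Theorem \ref{T:main}, \eqref{E:conc} and the Borel--Cantelli lemma.
\end{proof}

\begin{theorem}\label{T:free}
For all $X\in\mathcal K_L$ and $\varepsilon>0$,
\begin{equation}\label{E:free}
\|X\|\le\varepsilon L+C_{\bx}(\varepsilon)\|X\|_2 .
\end{equation}
The set $\mathcal K_L$ is contained in $C^*(I,x_1,\dots,x_r)$, and on it the operator norm and $\|\cdot\|_2$ induce the same topology.
\end{theorem}

\begin{proof}
For $X=F(\bx)$ with $\Lip(F)\le L$, inequality \eqref{E:free} follows from Lemma \ref{L:model} with $g_N=F$. Apply it to differences, with $2L$ in place of $L$. Since $\varepsilon$ is arbitrary, a $\|\cdot\|_2$-Cauchy sequence of such elements is Cauchy in norm. This proves the inclusion and extends \eqref{E:free} to $\mathcal K_L$. The last assertion follows from $\mathcal K_L-\mathcal K_L\subseteq\mathcal K_{2L}$.
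\end{proof}

We turn to the Wasserstein equation. Fix $0<\alpha<\beta$ and put
\[
\kappa=\beta/\alpha,\qquad c=\tfrac12\alpha^{1/2}\beta^{-3/2},\qquad h_0=2\alpha^{3/2}\beta^{-1/2}.
\]
Let $\T$ be the order interval $[\alpha I,\beta I]$ of $\M$. Put $\T_L=\T\cap\mathcal K_L$ and $\T_\infty=\bigcup_L\T_L$. The sets $\T$ and $\T_L$ are convex and $\|\cdot\|_2$-complete, and they contain the scalars in $[\alpha,\beta]$. As in \cite{KMP}, we use the Euler step
\[
J_h^A(X)=X+h\,(A\#X^{-1}-I).
\]
The invariance and Hilbert--Schmidt coercivity in the next lemma are versions of estimates in \cite{ACGS,KMP}.

\begin{lemma}\label{L:step}
Let $0<h\le h_0$.
\begin{itemize}
\item[(i)] In any unital $C^*$-algebra, $A,X\in[\alpha I,\beta I]$ implies $J_h^A(X)\in[\alpha I,\beta I]$.
\item[(ii)] For $A,X,Y\in\T$ there is a self-adjoint operator $\mathcal L$ on $L^2(\M,\tau)$ with $c\le\mathcal L\le h_0^{-1}$ and $J_h^A(X)-J_h^A(Y)=(1-h\mathcal L)(X-Y)$. If also $B\in\T$, then
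\begin{equation}\label{E:step}
\|J_h^A(X)-J_h^B(Y)\|_2\le(1-ch)\|X-Y\|_2+ch\kappa^3\|A-B\|_2 .
\end{equation}
\item[(iii)] If $A\in\T_L$ and $L'\ge\kappa^3L$, then $J_h^A(\T_{L'})\subseteq\T_{L'}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By monotonicity of the geometric mean, $\psi_\alpha(X)\le J_h^A(X)\le\psi_\beta(X)$, where $\psi_\gamma(s)=s+h(\sqrt{\gamma/s}-1)$. Both functions are nondecreasing on $[\alpha,\beta]$, and $\psi_\gamma(\gamma)=\gamma$.

(ii) We use the formulas
\[
P\#Q=\frac2\pi\int_0^\infty(P^{-1}+t^2Q^{-1})^{-1}dt,\qquad
\frac2\pi\int_0^\infty\frac{dt}{(u+t^2v)^2}=\frac1{2u^{3/2}v^{1/2}} .
\]
The first reduces by congruence to the case $P=I$. With the resolvent identity it gives $A\#X^{-1}-A\#Y^{-1}=-\mathcal L(X-Y)$, where
\[
\mathcal L(H)=\frac2\pi\int_0^\infty(X+t^2A^{-1})^{-1}H\,(Y+t^2A^{-1})^{-1}dt .
\]
Left and right multiplications by positive elements are commuting positive operators on $L^2(\M,\tau)$. So the integrand lies between $(\beta+t^2/\alpha)^{-2}$ and $(\alpha+t^2/\beta)^{-2}$, which gives $c\le\mathcal L\le h_0^{-1}$. Similarly,
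\[
\|A\#Y^{-1}-B\#Y^{-1}\|_2\le\frac2\pi\int_0^\infty\frac{\|A^{-1}-B^{-1}\|_2}{(\beta^{-1}+t^2\alpha)^2}\,dt\le c\kappa^3\|A-B\|_2 .
\]
This proves \eqref{E:step}. The argument does not use freeness, and it applies in particular to matrices.

(iii) Let $X\in\T_{L'}$. Choose self-adjoint $P_n,F_n\in\mathcal F$ with $\Lip(P_n)\le L$, $\Lip(F_n)\le L'$, $P_n(\bx)\to A$ and $F_n(\bx)\to X$. After applying the truncation $\chi(s)=\max(\alpha,\min(s,\beta))$, we may assume that $P_n$ and $F_n$ lie between $\alpha I$ and $\beta I$. By \eqref{E:step} for matrices,
\[
\Lip\bigl(J_h^{P_n}(F_n)\bigr)\le(1-ch)L'+ch\kappa^3L\le L' .
\]
By \eqref{E:step} in $\M$, the values of these elements at $\bx$ tend to $J_h^A(X)$.
\end{proof}

By Theorem \ref{T:free}, $\T_L$ is separable in norm. For a Borel probability measure $\mu$ on $\T_L$ we can therefore define, by Bochner integrals,
\[
\Phi_\mu(X)=I-\int A\#X^{-1}\,d\mu(A),\qquad J_h^\mu(X)=\int J_h^A(X)\,d\mu(A)=X-h\Phi_\mu(X).
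\]

\begin{theorem}\label{T:mean}
Let $\mu$ be a Borel probability measure on $\T_L$. The equation $\Phi_\mu(X)=0$ has exactly one positive invertible solution $\Omega(\mu)$ in $\M$. It lies in $\T_{\kappa^3L}$ and in the $C^*$-algebra generated by $\supp\mu$.

For every $X\in\T_\infty$ and $0<h\le h_0$, the iterates $(J_h^\mu)^n(X)$ converge to $\Omega(\mu)$ in operator norm. So does the solution of $u'=-\Phi_\mu(u)$, $u(0)=X$.
\end{theorem}

\begin{proof}
By Lemma \ref{L:step}, $J=J_h^\mu$ is a contraction of $(\T,\|\cdot\|_2)$ with constant $1-ch$. It has a unique fixed point $\Omega=\Omega(\mu)$, and
\begin{equation}\label{E:residual}
\|X-\Omega(\mu)\|_2\le c^{-1}\|\Phi_\mu(X)\|_2\qquad(X\in\T).
\end{equation}
The same argument works on every larger order interval. This gives uniqueness among all positive invertible elements of $\M$.

For $L'\ge\kappa^3L$, the closed convex set $\T_{L'}$ is invariant under $J$. Hence it contains $\Omega$, and by Theorem \ref{T:free} the iterates of its points converge in norm. Starting from a scalar shows that $\Omega$ belongs to the $C^*$-algebra generated by $\supp\mu$.

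For $X\in\T_{L'}$, the initial value problem is equivalent to
\[
u(t)=e^{-t/h}X+\frac1h\int_0^te^{-(t-s)/h}J(u(s))\,ds .
\]
The right side is a convex combination. It defines a strict contraction on the continuous paths in $\T_{L'}$, for the uniform $\|\cdot\|_2$-distance. These paths are norm continuous by Theorem \ref{T:free}. So the solution exists for all $t\geq0$ and stays in $\T_{L'}$. Finally,
\[
\frac d{dt}\|u-\Omega\|_2^2=\frac2h\,\tau\bigl((J(u)-u)(u-\Omega)\bigr)\le-2c\|u-\Omega\|_2^2 ,
\]
and Theorem \ref{T:free} turns this into norm convergence.
\end{proof}

We write $\Omega(\omega;\mathbb A)$ for the mean of $\mu=\sum_jw_j\delta_{A_j}$.

\begin{corollary}\label{C:mean}
Let $A_1,\dots,A_m\in\M$ be positive and invertible. Suppose that they are freely independent or, more generally, that they are $*$-polynomials in finitely many freely independent normal elements. Then \eqref{E:W} has exactly one positive invertible solution in $\M$, and it belongs to $C^*(A_1,\dots,A_m)$.
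\end{corollary}

\begin{proof}
For suitable $\alpha$, $\beta$ and $L$, all the $A_j$ lie in $\T_L$.
\end{proof}

For instance, let $\mathbb F_r$ be a free group. Elements of its group ring that are positive and invertible in the reduced $C^*$-algebra $C^*_\lambda(\mathbb F_r)$ have their Wasserstein mean in $C^*_\lambda(\mathbb F_r)$. Since $\Omega(\mu)\in\T_\infty$, means of means are covered as well.

\section{No-dice theorem}

The cyclic and the random iteration both follow from one deterministic lemma.

\begin{lemma}\label{L:Cesaro}
Let $Y_n\in\T_L$ and $0<\lambda_-\le\lambda_n\le\lambda_+$ for $n\geq1$. Suppose that $X\in\T$ and that the Ces\`aro means of $\xi_n=\lambda_n(Y_n\#X^{-1}-I)$ tend to $0$ in $\|\cdot\|_2$. Let $n_0\ge\lambda_+/h_0$, let $S_{n_0}\in\T_\infty$, and define
\[
S_n=J^{Y_n}_{\lambda_n/n}(S_{n-1})\qquad(n>n_0).
\]
Then $\|S_n-X\|\to0$.
\end{lemma}

\begin{proof}
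By Lemma \ref{L:step}(ii), there are operators $\mathcal L_n$ with $c\le\mathcal L_n\le h_0^{-1}$ such that
\[
S_n-X=\Bigl(1-\frac{\lambda_n}n\mathcal L_n\Bigr)(S_{n-1}-X)+\frac{\xi_n}n .
\]
The Ces\`aro means $M_n$ satisfy $M_n=(1-1/n)M_{n-1}+\xi_n/n$. Thus $R_n=S_n-X-M_n$ obeys
\[
R_n=\Bigl(1-\frac{\lambda_n}n\mathcal L_n\Bigr)R_{n-1}+\frac1n(1-\lambda_n\mathcal L_n)M_{n-1}.
\]
Hence $\|R_n\|_2\le(1-c\lambda_-/n)\|R_{n-1}\|_2+o(1/n)$. Since $\sum1/n$ diverges, $\|R_n\|_2\to0$, and so $\|S_n-X\|_2\to0$. By Lemma \ref{L:step}(iii), all the $S_n$ lie in a single set $\T_{L'}$. Theorem \ref{T:free} now gives convergence in norm.
\end{proof}

\begin{theorem}[No-dice theorem]\label{T:nodice}
Let $A_1,\dots,A_m\in\T_\infty$, for example as in Corollary \ref{C:mean}, and let $\omega$ be a positive probability vector. Define $j_n\in\{1,\dots,m\}$ by $j_n\equiv n\pmod m$. If $n_0\ge m/h_0$ and $S_{n_0}\in\T_\infty$, then the sequence
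\[
S_n=S_{n-1}+\frac{mw_{j_n}}{n}\bigl(A_{j_n}\#S_{n-1}^{-1}-I\bigr)\qquad(n>n_0)
\]
converges to $\Omega(\omega;\mathbb A)$ in operator norm.
\end{theorem}

\begin{proof}
Apply Lemma \ref{L:Cesaro} with $X=\Omega(\omega;\mathbb A)$, $Y_n=A_{j_n}$ and $\lambda_n=mw_{j_n}$. The sequence $\xi_n$ is periodic, and its sum over a period vanishes by \eqref{E:W}.
\end{proof}

\section{Strong law of large numbers}

\begin{theorem}[Strong law of large numbers]\label{T:slln}
Let $Y_1,Y_2,\dots$ be classically independent random elements of $\T_L$ with a common law $\mu$. Let $n_0\ge1/h_0$, let $S_{n_0}\in\T_\infty$, and put $S_n=J_{1/n}^{Y_n}(S_{n-1})$ for $n>n_0$. Let $\mu_n=\frac1n\sum_{j\le n}\delta_{Y_j}$. Then almost surely
\[
\|S_n-\Omega(\mu)\|\longrightarrow0\qquad\text{and}\qquad\|\Omega(\mu_n)-\Omega(\mu)\|\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
The vectors $Y_n\#\Omega(\mu)^{-1}-I$ are independent, identically distributed, bounded and centered in a separable subspace of $L^2(\M,\tau)$. Their Ces\`aro means are $-\Phi_{\mu_n}(\Omega(\mu))$, and these tend to $0$ almost surely by the strong law in Hilbert space. The first claim follows from Lemma \ref{L:Cesaro}. The second follows from \eqref{E:residual} and Theorem \ref{T:free}, since all the means lie in $\T_{\kappa^3L}$.
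\end{proof}

The constants in Theorem \ref{T:main} do not depend on $r$. This also yields a law of large numbers for free samples.

\begin{theorem}[Free law of large numbers]
Let $A_1,A_2,\ldots\in\M$ be freely independent, identically distributed, positive and invertible. There is a constant $C'$, depending only on their distribution, such that
\[
\Bigl\|\Omega\bigl(\tfrac1n,\dots,\tfrac1n;A_1,\dots,A_n\bigr)-\tau(A_1^{1/2})^2I\Bigr\|\le\frac{C'}{\sqrt n}\qquad(n\ge1).
\]
\end{theorem}

\begin{proof}
Choose $\alpha,\beta$ with $\sigma(A_1)\subset(\alpha,\beta)$, and take $r=n$ and $x_i=A_i/\beta$. Then $C_{\bx}(1)$ does not depend on $n$. Define $P_i\in\mathcal F$ by $P_i(\bB)=\chi(\beta\operatorname{Re}B_i)$, with $\chi$ as in the proof of Lemma \ref{L:step}. Then $P_i(\bx)=A_i$ and
\[
\frac1n\sum_i\|P_i(\bB)-P_i(\bB')\|_2\le\beta n^{-1/2}\|\bB-\bB'\|_2 .
\]
By \eqref{E:step}, the iterates of $F\mapsto\frac1n\sum_iJ_{h_0}^{P_i}(F)$, started at $\alpha I$, satisfy $\Lip(F)\le L_n:=\kappa^3\beta n^{-1/2}$. So the mean $\Omega_n$ lies in $\mathcal K_{L_n}$, and so does $\Omega_n-s^2I$, where $s=\tau(A_1^{1/2})$.

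The elements $s^{-1}A_i^{1/2}-I$ are centered and free, hence orthogonal. Thus \eqref{E:residual} gives $\|\Omega_n-s^2I\|_2\le c^{-1}\sqrt{\kappa/n}$. Apply \eqref{E:free} with $\varepsilon=1$.
\end{proof}

\section{Spectral properties of the Wasserstein mean}

We now show that the operator mean determines the whole limiting spectrum of large random barycenters.

\begin{theorem}[Strong convergence]\label{T:strong}
Let $\bx$ be a tuple of freely independent normal elements, and let $\bB^N$ be a model of $\bx$ in the sense of Definition \ref{D:model}. Let $p_1,\dots,p_m$ be self-adjoint $*$-polynomials such that each $A_j=p_j(\bx)$ is positive and invertible, and let $\Omega=\Omega(\omega;\mathbb A)$. Then almost surely the matrices $p_j(\bB^N)$ are positive definite for large $N$, and their Wasserstein mean $\Omega_N$ with weights $\omega$ satisfies
\[
\tau\bigl(q(\bB^N,\Omega_N)\bigr)\to\tau\bigl(q(\bx,\Omega)\bigr),\qquad
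\|q(\bB^N,\Omega_N)\|\to\|q(\bx,\Omega)\|
\]
for every $*$-polynomial $q$. In particular, $\sigma(\Omega_N)\to\sigma(\Omega)$ in the Hausdorff distance.
\end{theorem}

\begin{proof}
Rescale so that $\|x_i\|<1$, and replace $B_i^N$ by $0$ whenever its norm exceeds $1$. Almost surely this changes only finitely many terms.

For a self-adjoint polynomial $F$, apply Lemma \ref{L:model} to the element $(|F|-\|F(\bx)\|I)_+$ of $\mathcal F$. It has a finite Lipschitz constant and vanishes at $\bx$. Letting $\varepsilon\to0$, we obtain
\begin{equation}\label{E:CM}
\|F(\bB^N)\|\longrightarrow\|F(\bx)\|\quad\text{almost surely}.
\end{equation}
By density and the $C^*$-identity, \eqref{E:CM} holds for all $F\in\mathcal F$ simultaneously. This step recovers a case of the theorem of Collins and Male \cite{CM}.

Choose $\alpha,\beta$ with $\sigma(A_j)\subset(\alpha,\beta)$ for all $j$. Put $P_j=\chi(p_j)\in\mathcal F$ and $L=\max_j\Lip(P_j)$. By \eqref{E:CM}, $P_j(\bB^N)=p_j(\bB^N)$ for large $N$. Define elements of $\mathcal F$ by
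\[
F_0=\alpha I,\qquad F_{n+1}=\sum_jw_jJ_{h_0}^{P_j}(F_n).
\]
For a tuple $\bB$ of normal $N\times N$ contractions, let $g_N(\bB)$ be the Wasserstein mean of the $P_j(\bB)$. By \eqref{E:step},
\[
\Lip(F_n)\le\kappa^3L,\qquad\|g_N(\bB)-F_n(\bB)\|_2\le\beta(1-ch_0)^n .
\]
As a pointwise limit of the $F_n$, the map $g_N$ is equivariant and $\kappa^3L$-Lipschitz. Lemma \ref{L:model}(ii), applied to $g_N-F_n$, gives almost surely
\[
\limsup_N\|\Omega_N-F_n(\bB^N)\|\le2\varepsilon\kappa^3L+C_{\bx}(\varepsilon)\,\beta(1-ch_0)^n
\]
for all $n$ and all rational $\varepsilon>0$. The left side therefore tends to $0$ as $n\to\infty$. Also $\|F_n(\bx)-\Omega\|\to0$ by Theorem \ref{T:mean}.

For each $n$, the trace and the norm of $q(\bB^N,F_n(\bB^N))$ converge to those of $q(\bx,F_n(\bx))$, by Lemma \ref{L:model}(i) and \eqref{E:CM}. Polynomials are uniformly norm continuous on bounded sets, so both limits follow. They extend to continuous functions of $\Omega_N$, which gives the convergence of spectra.
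\end{proof}

\begin{corollary}\label{C:interval}
If $A_1,\dots,A_m\in\M$ are freely independent positive invertible operators with connected spectra, then the spectrum of $\Omega(\omega;\mathbb A)$ is an interval.
\end{corollary}

\begin{proof}
The quantile function $Q_j:[0,1]\to\sigma(A_j)$ of $A_j$ is continuous. Let $u_1,\dots,u_m$ be the generators of $C^*_\lambda(\mathbb F_m)$. The elements $Q_j(|\arg u_j|/\pi)$ have the same joint distribution as the $A_j$. Both traces are faithful, so $C^*(A_1,\dots,A_m)$ embeds unitally in $C^*_\lambda(\mathbb F_m)$. The latter algebra has no projections other than $0$ and $I$ \cite{PV}. By Corollary \ref{C:mean}, a gap in the spectrum of the mean would produce one.
\end{proof}

For example, let $W_j=n_j^{-1}Y_jY_j^*$ for $j=1,\dots,m$. Here the $Y_j$ are independent $N\times n_j$ standard complex Gaussian matrices, and $N/n_j$ has a limit in $(0,1)$. By the Marchenko--Pastur and Bai--Yin theorems \cite{BS}, these matrices form a model of free positive invertible operators with connected spectra. Theorem \ref{T:strong} and Corollary \ref{C:interval} show that the spectrum of $\Omega(\omega;W_1,\dots,W_m)$ converges almost surely to a deterministic interval.

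We end by checking that a hypothesis such as freeness is needed.

\begin{example}\label{Ex:tree}
Let
\[
A_\pm=\begin{pmatrix}4&\pm\sqrt{75}\\\pm\sqrt{75}&19\end{pmatrix},\qquad X=\begin{pmatrix}s^2&0\\0&t^2\end{pmatrix}\qquad(s,t>0).
\]
Since $\det A_\pm=1$, the formula for the square root of a $2\times2$ matrix gives
\[
A_\pm\#X^{-1}=\frac{A_\pm+stX^{-1}}{\sqrt{4s^2+2st+19t^2}} .
\]
The average over the two signs is diagonal. Call its entries $u(s,t)$ and $v(s,t)$. At $(1,1)$ we have $u=1$, $v=4$, $\partial_su=-2/5$ and $\partial_tu=-3/5$. For an integer $d$, consider the equations
\begin{align*}
d\,u(s_0,s_1)+4/s_0&=d+4,\\
d\,u(s_k,s_{k+1})+v(s_{k-1},s_k)&=d+4\qquad(k\ge1).
\end{align*}
Near the constant solution $1$, they determine each term from the preceding ones. As $d\to\infty$, the characteristic roots of the linearized recursion tend to $0$ and $-2/3$. Fix $d$ so large that both lie in the open unit disc. Then there is a positive solution with $s_0\ne1$ and $s_k\to1$.

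Take the rooted tree of depth $n$ in which every vertex other than a leaf has $d$ children, and color its edges properly with $d+1$ colors. For each color and sign, form a matrix indexed by the vertices as follows. Put a block $A_\pm$ on every edge of that color, with the parent first. On the vertices missed by that color, put the entry $16$ at the root and $1$ at the leaves. Finally, multiply the matrix by $(d+1)^2/(d+4)^2$.

With equal weights, these $2(d+1)$ matrices $A_j$ have Wasserstein mean $I$. Let $Y$ be diagonal with entry $s_k^2$ at depth $k$. Then $R=\sum_jw_j(A_j\#Y^{-1})$ is diagonal. It equals $1$ away from the leaves, and $\|R-I\|\to0$ as $n\to\infty$. By congruence invariance of $\#$, the matrices $A_j'=R^{-1/2}A_jR^{-1/2}$ have mean $Y'=R^{1/2}YR^{1/2}$. All these matrices lie in an order interval independent of $n$, and
\[
\|A_j'-A_j\|\to0,\qquad\|Y'-I\|\ge|s_0^2-1|>0 .
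\]

So the Wasserstein mean on this interval is not a norm limit of polynomials uniformly in the dimension. Theorem \ref{T:strong} therefore cannot be obtained from \cite{CM} by uniform approximation.

Now take the direct sum over $n$ of the matrices $A_j\oplus A_j'$, in a product of matrix algebras with a faithful normal tracial state. In every element of the $C^*$-algebra they generate, the difference of the two blocks of index $n$ tends to $0$. Their mean $\bigoplus_n(I\oplus Y')$ is thus outside that algebra. The no-dice iteration started at a scalar stays in the algebra. It converges to the mean in $\|\cdot\|_2$, by the first part of the proof of Lemma \ref{L:Cesaro}. Hence it does not converge in norm, and the norm convergence asserted in \cite{KMP} does not hold for arbitrary operators.
\end{example}

\end{document}
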